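# A converse to the relative deviation inequalities for every distribution

Claude

*Autonomous unpublished manuscript*

**Key words:** relative deviations, covering numbers, annealed entropy, distribution-dependent lower bounds.

**Abstract**

Inequalities for uniform relative deviations of averages from their means involve an expected covering number, and they are known to be tight for some distributions. We show that they are nearly tight for all. For every class of classifiers and every input distribution, some distribution of the labels attains the complexity term up to a factor $\log^2 n$ in one tail and $\log n$ in the other. Both factors are best possible. The main tool, which also gives a converse to margin bounds for real-valued classes, is a sharp inequality between $d_\infty$ and $d_1$ covering numbers under a fixed distribution.

## 1 Introduction

Let $X_1^n=(X_1,\dots,X_n)$ be independent with common distribution $P$ on $\mathcal X$, and let $\mathcal F$ be a nonempty countable class of measurable functions $f:\mathcal X\to[0,1]$. Write $P(f)$ for the mean of $f$ and $P_n(f)$ for its sample average. Given points $x_1^k$, denote by $N_\infty(\mathcal F,x_1^k,\epsilon)$ and $N_1(\mathcal F,x_1^k,\epsilon)$ the least numbers of open balls of radius $\epsilon$, with arbitrary centers, that cover $\mathcal F$ in the distances

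$$d_\infty(f,g)=\max_{i\le k}|f(x_i)-g(x_i)|,\qquad d_1(f,g)=\frac1k\sum_{i\le k}|f(x_i)-g(x_i)|.$$

Both numbers equal one when $k=0$. Put

$$H(\epsilon)=\log \mathbf E N_\infty(\mathcal F,X_1^n,\epsilon).$$

For a binary-valued class, $N_\infty(\mathcal F,x_1^k,1/2)$ counts the traces $(f(x_1),\dots,f(x_k))$, and $H=H(1/2)$ is the annealed entropy. The inequality of Vapnik and Chervonenkis (1974), with the constants of Anthony and Shawe-Taylor (1993), then gives

$$\mathbf P\left[\sup_{f\in\mathcal F}\frac{P(f)-P_n(f)}{\sqrt{P(f)}}>\epsilon\right]\le 4\,\mathbf EN_\infty(\mathcal F,X_1^{2n},1/2)\,e^{-n\epsilon^2/4}\le 4e^{2H-n\epsilon^2/4}.\tag{1}$$

The same bound holds with $P$ and $P_n$ interchanged (Cortes, Greenberg, and Mohri, 2019). Bartlett and Lugosi (1999) extended both inequalities to real-valued classes, using an offset $\gamma$ and $d_\infty$ covers of radius $\gamma/4$. Bartlett (1998) and Cortes, Mohri, and Suresh (2021) gave versions in which the offset is a margin.

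These bounds depend on $P$, but the evidence for their tightness concerns worst case distributions. Bartlett and Lugosi make two such observations. Their learning bound is matched by lower bounds for specially chosen distributions (Ehrenfeucht et al., 1989; Devroye and Lugosi, 1995). Also, the logarithms of $d_\infty$ and $d_1$ covering numbers agree up to a factor $\log^2(n/\epsilon)$ and a change of scale after maximizing over $P$, though not for an individual $P$. We ask what $H(\epsilon)$ measures for an individual $P$, and whether it is needed in the bounds.

A simple example shows the difficulty. Let $P$ be uniform on a very large finite set, and let $\mathcal F$ consist of the indicators of all subsets of a fixed set of probability about $n^{-1/2}$. Then $H$ has order $\sqrt n$, while $\mathbf EN_1(\mathcal F,X_1^n,\epsilon)\to1$ for fixed $\epsilon$. However the points are labelled, the absolute deviations of the empirical errors are $O(n^{-1/2})$ in expectation. So no converse can hold for absolute deviations, or with a fixed additive offset.

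In this paper we show that a converse does hold for (1) and for its margin version. In Section 2 we prove that $H(\epsilon)$ is, up to a factor $\log^2 n$ and an arbitrarily small change of scale, the $d_1$ entropy of the worst *subpopulation* of $P$. In Section 3 we deduce the converses. In Section 4 we show that every logarithm is necessary.

For a fixed distribution, the closest earlier results we know are qualitative. Vapnik and Chervonenkis (1981) characterized the uniform law of large numbers by sublinear growth of the entropy, and Talagrand (1987) showed that its failure is witnessed on a fixed set of positive probability. Zhivotovskiy and Hanneke (2018) gave lower bounds for individual classes, but with a worst case input distribution. For worst case bounds on $d_\infty$ covering numbers, see Alon et al. (1997), Rudelson and Vershynin (2006), and Aiyer et al. (2026).

## 2 The covering inequality

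For a measurable $w:\mathcal X\to[0,1]$, let $X^w$ be the subsample obtained by retaining each $X_i$ independently with probability $w(X_i)$. The function $w$ is chosen before the sample is drawn.

Throughout, $C$ denotes a constant that may change from line to line, and

$$\ell(t)=\log(2+n/t).$$

The function $\ell$ decreases, while $t\ell(t)$ and $t\ell(t)^2$ increase. Hence $t\le Cu$ with $C\geq 1$ implies $t\ell(t)^j\le Cu\ell(u)^j$ for $j=1,2$.

**Theorem 1** *Let $\epsilon>0$, $0<\eta\le1$, and*

$$h=1+\sup_w\log\mathbf EN_1(\mathcal F,X^w,\epsilon).$$

*Then $H(\epsilon)\ge h-1$ and*

$$H((1+\eta)\epsilon)\le C\,h\,\ell(h)^2,$$

*where $C$ depends only on $\eta$.*

The first inequality is immediate. For the second, put $s=\lceil4/\eta\rceil$, $\delta=\epsilon/s$, and $\tilde f=\lfloor f/\delta\rfloor$. Fix $\lambda>0$ such that

$$\theta:=e^{\lambda(s+2)}<2-e^{-\lambda(s+3)}.\tag{2}$$

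Comparing derivatives at zero shows that all sufficiently small $\lambda$ qualify. Let $p(j)=p(0)e^{-\lambda|j|}$ be the two-sided geometric distribution on $\mathbb Z$, and define

$$W(x_1^k)=\sum_{y\in\mathbb Z^k}\ \sup_{f\in\mathcal F}\ \prod_{i=1}^kp(y_i-\tilde f(x_i)).$$

If $D(x_1^k)$ is the number of distinct vectors $(\tilde f(x_i))_{i\le k}$, then

$$p(0)^kD(x_1^k)\le W(x_1^k)\le D(x_1^k),\qquad N_\infty(\mathcal F,x_1^k,(1+\eta)\epsilon)\le D(x_1^k).\tag{3}$$

Let $\mathcal Q_m$ be the set of probability measures $Q\le(n/m)P$.

**Lemma 1** *Let $1\le m\le n$ be an integer. If $\int W\,dQ^m\le\theta^m$ for every $Q\in\mathcal Q_m$, then $H((1+\eta)\epsilon)\le Cm\ell(m)^2$, where $C$ depends only on $s$ and $\lambda$.*

**Proof.** The quantity $W$ is a sum of the kind introduced by Shtarkov (1987). We combine it with the fingerprint idea of the container method (Kleitman and Winston, 1982; Balogh, Morris, and Samotij, 2015; Saxton and Thomason, 2015).

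Fix $Q\in\mathcal Q_m$, and let $\nu$ be the product of $Q$ and counting measure on $\mathbb Z$. For $z=(x,y)$ write $p_f(z)=p(y-\tilde f(x))$. For $S=(z_1,\dots,z_j)$ with $0\le j\le m$, set

$$V(S)=\int\sup_{f\in\mathcal F}\prod_{i=1}^mp_f(z_i)\,d\nu(z_{j+1})\cdots d\nu(z_m).$$

This is positive, finite and symmetric in $S$, so we regard $S$ as a multiset. By assumption, $V(\emptyset)\le\theta^m$. For $j<m$ define $u_S(z)=\theta V(S,z)/V(S)$. Then $\int u_S\,d\nu=\theta$.

STEP 1. For every $f\in\mathcal F$ and $\mathcal T\subset\mathcal X\times\mathbb Z$, there is a multiset $S$ of fewer than $m$ elements of $\mathcal T$ such that $p_f\le u_S$ on $\mathcal T$.

PROOF: Otherwise we can successively choose $z_1,\dots,z_m\in\mathcal T$ with $p_f(z_j)>u_{(z_1,\dots,z_{j-1})}(z_j)$. Multiplying these inequalities gives

$$\prod_{j=1}^mp_f(z_j)>\frac{\theta^mV(z_1,\dots,z_m)}{V(\emptyset)}\ge V(z_1,\dots,z_m),$$

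which contradicts the definition of $V$.

STEP 2. Since $\sum_{j>s+3}p(j)<e^{-\lambda(s+3)}/2$, by (2) there is an integer $R\ge s+3$ with

$$\theta':=2\sum_{j=-R}^{s+3}p(j)>\theta.$$

Say that $S$ *admits* the integer $v$ at $x$ if $p(y-v)\le u_S(x,y)$ whenever $|y-v|\le R$. Put

$$B_S=\Big\{x:\sum_yu_S(x,y)\ge\theta'\Big\},\qquad \beta=\theta/\theta'<1.$$

Then $Q(B_S)\le\beta$. Moreover, for $x\notin B_S$, all values $f(x)$ such that $S$ admits $\tilde f(x)$ at $x$ lie in one interval of length less than $2(1+\eta)\epsilon$.

PROOF: The first claim is Markov's inequality. Suppose that $v$ and $v'\ge v+2s+7$ are both admitted at $x$. Summing $u_S(x,y)$ over the disjoint ranges $[v-R,v+s+3]$ and $[v'-s-3,v'+R]$ gives at least $\theta'$, so $x\in B_S$. Outside $B_S$, therefore, the values in question lie in an interval of length $(2s+7)\delta<2(1+\eta)\epsilon$.

STEP 3. Abbreviate $N(\cdot)=N_\infty(\mathcal F,\cdot,(1+\eta)\epsilon)$. For a measure $\mu$ of mass $t$, let $\Pi_\mu$ consist of a Poisson$(t)$ number of independent points with law $\mu/t$. Define

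$$\Lambda(t)=\sup\{\mathbf EN(\Pi_\mu):\ \mu\le nP,\ \mu(\mathcal X)=t\}.$$

Then $\Lambda$ is nondecreasing, $\Lambda(m)\le C^m$, and

$$\Lambda(t)\le(Ct/m)^m\Lambda(\beta t)\qquad(m\le t\le n).\tag{4}$$

PROOF: Both $N$ and $D$ are nondecreasing when points are added, and submultiplicative when samples are concatenated. Monotonicity of $\Lambda$ follows by adding to $\mu$ a multiple of $nP-\mu$.

Let $\mu\le nP$ have mass $t\ge m$, and take $Q=\mu/t\in\mathcal Q_m$. By (3), $\int D\,dQ^k\le b^m$ for all $k\le m$, where $b=\theta/p(0)$. When $t=m$, splitting the $J$ points of $\Pi_\mu$ into blocks of size at most $m$ gives

$$\mathbf EN(\Pi_\mu)\le\mathbf Eb^{m\lceil J/m\rceil}\le b^me^{(b-1)m}.$$

To prove (4), fix a sample $x_1^J$. For each $f$, apply Step 1 to

$$\mathcal T=\{(x_i,y):\ i\le J,\ |y-\tilde f(x_i)|\le R\}.$$

The resulting $S$ admits $\tilde f(x_i)$ at every $x_i$. Associate with $f$ the triple $(I,v,S)$, where $I$ is a set of fewer than $m$ indices supplying the elements of $S$, and $v=(\tilde f(x_i))_{i\in I}$.

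Given $x_I$, there are $D(x_I)$ possible vectors $v$. Given also $v$, the multiset $S$ is drawn from at most $(2R+1)m$ specified elements, so there are at most $2^{(2R+2)m}$ possibilities. This list of pairs $(v,S)$ depends on the sample only through $x_I$.

The functions with a common triple need just one center on the coordinates in $I$. By Step 2, they also need just one on the coordinates outside $B_S$. Thus

$$N(x_1^J)\le\sum_{|I|<m}\ \sum_{(v,S)}N\big((x_i)_{i\notin I,\ x_i\in B_S}\big).$$

For a Poisson sample and any nonnegative function $G$, summing over the sample size gives

$$\mathbf E\sum_{|I|=k}G(X_I,X_{I^c})=\frac{t^k}{k!}\int\mathbf EG(x_1^k,\Pi_\mu)\,dQ^k.$$

For fixed $S$, the points of $\Pi_\mu$ in $B_S$ form a Poisson sample whose intensity is at most $nP$ and has mass at most $\beta t$. Hence

$$\mathbf EN(\Pi_\mu)\le b^m\,2^{(2R+2)m}\,\Lambda(\beta t)\sum_{k<m}\frac{t^k}{k!}.$$

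The last sum is at most $(et/m)^m$, which proves (4).

To finish the proof of the lemma, start at $t=n$ and apply (4) until the argument is at most $m$. This takes at most $C\ell(m)$ steps, and each contributes at most $Cm\ell(m)$ to $\log\Lambda(n)$. A Poisson$(n)$ variable is at least $n$ with probability at least $1/2$, so $\mathbf EN(X_1^n)\le2\Lambda(n)$. □

**Proof of Theorem 1.** Choose $\lambda$ depending only on $\eta$. If $d_1(f,g)<\epsilon$ on $x_1^k$, then $\sum_i|\tilde f(x_i)-\tilde g(x_i)|\le(s+1)k$. Replacing each $f$ in the definition of $W$ by its center in a cover gives

$$W(x_1^k)\le e^{\lambda(s+1)k}N_1(\mathcal F,x_1^k,\epsilon).\tag{5}$$

Take $m=\lceil Ch\rceil$, with $C$ large enough that $\sqrt{8m}\,e^h\le e^{\lambda m}$. If $m>n$, then (3) and (5) give $H((1+\eta)\epsilon)\le h+Cn\le Ch$, which suffices.

Otherwise, let $Q\in\mathcal Q_m$ and $w=(m/n)\,dQ/dP$. The size of $X^w$ is binomial with mean $m$, and by Stirling's formula it equals $m$ with probability at least $1/\sqrt{8m}$. On this event $X^w$ has law $Q^m$. Therefore

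$$\int N_1(\mathcal F,\cdot,\epsilon)\,dQ^m\le\sqrt{8m}\,e^h\le e^{\lambda m}.$$

By (5), Lemma 1 applies. □

**Remark.** One cannot take $\eta=0$. For all binary functions on a very large finite set with the uniform distribution, $H(1/2)$ is close to $n\log2$. On any $k$ points, however, the at most four binary vectors that are constant on the first $k-1$ coordinates form a $d_1$ cover of radius $1/2$. □

## 3 Application to learning

Suppose first that $\mathcal F$ is binary-valued. Let $(X_i,Y_i)$ be i.i.d. with $Y_i\in\{0,1\}$. Write $L(f)=\mathbf P[f(X)\ne Y]$, and let $L_n(f)$ be the fraction of errors on the sample. With $0/0=0$, define

$$\Delta_1=\sup_{f\in\mathcal F}\frac{(L(f)-L_n(f))_+}{\sqrt{L(f)}},\qquad\Delta_2=\sup_{f\in\mathcal F}\frac{(L_n(f)-L(f))_+}{\sqrt{L_n(f)}},$$

and

$$\kappa_j=1+\sup n\mathbf E\Delta_j^2.$$

The last supremum is over the conditional law of $Y$ given $X$. The class, the distribution $P$ and the sample size are fixed. Integrating (1) and its companion gives $\kappa_j\le8H+11$.

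**Theorem 2** *There is a universal constant $C$ such that, for every binary-valued class, every $P$ and every $n$,*

$$H\le C\kappa_1\ell(\kappa_1)^2\qquad\text{and}\qquad H\le C\kappa_2\ell(\kappa_2).$$

In particular, suppose that some $K\ge1$ satisfies $\mathbf P[\Delta_1>\epsilon]\le e^{K-n\epsilon^2/4}$ for all $\epsilon$ and all label distributions. Then $K\ge H/(C\log^2(n+2))$. For $\Delta_2$ the same holds with a single logarithm.

We need a one-sided minoration of Sudakov type. Its proof uses a smoothed maximum, a device familiar from Gaussian comparison arguments (see Chatterjee, 2005).

**Lemma 2** *Let $g_1,\dots,g_N$ take values in $[0,1]$, and suppose that $\operatorname{var}(g_i(X)-g_j(X))\ge v>0$ for $i\ne j$. Then*

$$\mathbf E\max_i\,n(P(g_i)-P_n(g_i))\ge\frac1{120}\min\big(nv,\sqrt{nv\log N}\big).$$

**Proof.** We may assume $N\ge2$. Put $\tau=\min(1,\sqrt{\log N/(nv)})$ and

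$$S_{i,t}=\sum_{k\le t}(P(g_i)-g_i(X_k)),\qquad M_t=\max_iS_{i,t},\qquad Z_t=\sum_ie^{\tau S_{i,t}}.$$

We must show that $\tau\mathbf EM_n\ge n\tau^2v/120$. This is clear if $\tau\mathbf EM_n\ge\frac12\log N$, so assume otherwise. Since $M_t$ is a submartingale, $\tau\mathbf EM_t\le\frac12\log N$ for all $t\le n$.

Fix $t<n$, and let $\pi_i=e^{\tau S_{i,t}}/Z_t$ and $\zeta_i=S_{i,t+1}-S_{i,t}\in[-1,1]$. For $a\in[0,1]$, the second derivative of $\log\sum_i\pi_ie^{a\zeta_i}$ is the variance of $\zeta$ under a probability vector that dominates $e^{-2}\pi$. Taylor's formula gives

$$\log\frac{Z_{t+1}}{Z_t}\ge\tau\sum_i\pi_i\zeta_i+\frac{\tau^2}{4e^2}\sum_{i,j}\pi_i\pi_j(\zeta_i-\zeta_j)^2.$$

As $\zeta$ is centered and independent of $\pi$,

$$\mathbf E\log\frac{Z_{t+1}}{Z_t}\ge\frac{\tau^2v}{4e^2}\,\mathbf E\big(1-\max_i\pi_i\big).\tag{6}$$

In particular, $\mathbf E\log Z_t\ge\log N$ for every $t$. So $U=-\log\max_i\pi_i=\log Z_t-\tau M_t$ has mean at least $\frac12\log N$. Since $0\le U\le\log N$, concavity gives $1-e^{-U}\ge U/(2\log N)$. The expectation on the right of (6) is therefore at least $1/4$. Summing over $t$,

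$$\tau\mathbf EM_n\ge\mathbf E\log Z_n-\log N\ge\frac{n\tau^2v}{16e^2}\ge\frac{n\tau^2v}{120}.\qquad□$$

We also use the inequality for self-bounding functions of Boucheron, Lugosi, and Massart (2000). For a binary-valued class evaluated at independent points, let $Z$ be either the largest number of ones in a trace, or the base-two logarithm of the number of traces. Then

$$\log\mathbf Ee^{\tau Z}\le(e^\tau-1)\mathbf EZ\qquad(\tau\ge0).\tag{7}$$

**Proof of Theorem 2.** Let $\kappa$ be either $\kappa_1$ or $\kappa_2$, and put $A=10^6$ and $r_0=A\kappa/n$. Step 1 follows the usual passage from local to global entropy.

STEP 1. In the distance $P(|f-g|)$, the class $\mathcal F$ is covered by $\exp(C\kappa\ell(\kappa))$ closed balls of radius $r_0$ with centers in $\mathcal F$.

PROOF: Let $r_0\le r\le1$. Suppose that $f_1,\dots,f_N\in\mathcal F$ lie within distance $r$ of $f_0\in\mathcal F$ and have mutual distances greater than $r/2$. Among the functions $g_i=|f_i-f_0|$, choose $N'\ge N/2$ whose means differ by at most $r/2$. For these,

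$$\operatorname{var}(g_i-g_j)\ge r/2-r^2/4\ge r/4.$$

Take $Y=f_0(X)$, so that $g_i$ is the loss of $f_i$. The definition of $\Delta_2$ implies

$$\sqrt{L_n(f)}\le\sqrt{L(f)}+\Delta_2.\tag{8}$$

Hence

$$P(g_i)-P_n(g_i)\le\sqrt r\,\Delta_1,\qquad P_n(g_i)-P(g_i)\le\sqrt r\,\Delta_2+\Delta_2^2.$$

Apply Lemma 2 to the $g_i$ if $\kappa=\kappa_1$, and to the $1-g_i$ if $\kappa=\kappa_2$. In both cases

$$\frac1{120}\min\Big(\frac{nr}4,\frac12\sqrt{nr\log N'}\Big)\le\sqrt{nr\kappa}+\kappa\le2\sqrt{nr\kappa}.$$

Since $nr>960^2\kappa$, this forces $\log N'\le480^2\kappa$. So each ball of radius $r$ is covered by $e^{C\kappa}$ balls of radius $r/2$. Starting from $r=1$, at most $C\ell(\kappa)$ halvings bring the radius below $r_0$.

Now fix one ball of this cover, with center $f_0$, and let $\mathcal G$ consist of the functions $|f-f_0|$ for $f$ in the ball. Then $nP(g)\le A\kappa$ for all $g\in\mathcal G$. Let $N_{\mathcal G}$ be the number of traces of $\mathcal G$ on $X_1^n$. It remains to bound $\log\mathbf EN_{\mathcal G}$.

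STEP 2. If $\kappa=\kappa_2$, then $\log\mathbf EN_{\mathcal G}\le C\kappa\ell(\kappa)$.

PROOF: Let $K=\max_{g\in\mathcal G}nP_n(g)$. By (8) with $Y=f_0(X)$, we have $\mathbf EK\le2(A+1)\kappa$. Every trace has at most $K$ ones, so $\log N_{\mathcal G}\le K\log(en/K)$. By (7) with $\tau=\log2$ and Jensen's inequality,

$$\log\mathbf EN_{\mathcal G}\le\mathbf E\log_2N_{\mathcal G}\le(\mathbf EK)\log_2\frac{en}{\mathbf EK}\le C\kappa\ell(\kappa).$$

STEP 3. If $\kappa=\kappa_1$, then $\log\mathbf EN_{\mathcal G}\le C\kappa\ell(\kappa)^2$.

PROOF: By Theorem 1 with $\epsilon=1/4$ and $\eta=1$, it suffices to show that $\log\mathbf EN_1(\mathcal G,X^w,1/4)\le C\kappa$ for every $w$. Let $\xi_i$ indicate that $X_i$ is retained, and put

$$J=\sum_i\xi_i,\qquad t=\mathbf EJ,\qquad K=\max_{g\in\mathcal G}\sum_i\xi_ig(X_i).$$

We use $w$ as a noise rate, taking $Y_i=|f_0(X_i)-\xi_i|$. Then $|nL(f)-t|\le A\kappa$ for every $f$ in the ball.

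Let $\hat g=|\hat f-f_0|$ be the first function attaining $K$ in a fixed enumeration of $\mathcal G$. We have

$$nL_n(\hat f)=J-K+\sum_i(1-\xi_i)\hat g(X_i).$$

If $t=n$, the last sum vanishes. Otherwise, condition on the $\xi_i$ and on $X^w$. This determines $\hat g$, and the remaining points are independent with law $(1-w)\,dP/(1-t/n)$. The last sum thus has expectation at most $\mathbf E(n-J)\,r_0/(1-t/n)=A\kappa$. It follows that

$$\mathbf EK-2A\kappa\le n\,\mathbf E\big(L(\hat f)-L_n(\hat f)\big)\le\sqrt{n(t+A\kappa)}\;\mathbf E\Delta_1\le\sqrt{\kappa(t+A\kappa)}.$$

By the arithmetic-geometric mean inequality, $2^{15}\mathbf EK\le3t/8+C\kappa$.

If $4K<J$, the zero function alone is a $d_1$ cover of radius $1/4$ on $X^w$. Otherwise, there are at most $2^J\le2^{8K-J}$ traces on $X^w$. The Cauchy–Schwarz inequality and (7) now give

$$\mathbf EN_1(\mathcal G,X^w,1/4)\le1+\big(\mathbf E4^{-J}\big)^{1/2}\big(\mathbf E2^{16K}\big)^{1/2}\le1+\exp\Big(-\frac{3t}8+2^{15}\mathbf EK\Big)\le1+e^{C\kappa}.$$

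Summing over the balls of Step 1 proves both inequalities. □

Next we return to real-valued classes. A label is now a pair $Y=(\sigma,T)$, consisting of a sign and a real threshold. Let $L(f)=\mathbf P[\sigma(f(X)-T)\le0]$, and let $L_n^\gamma(f)$ be the fraction of the sample with $\sigma_i(f(X_i)-T_i)<\gamma$. Define

$$\Delta=\sup_{f\in\mathcal F}\frac{(L(f)-L_n^\gamma(f))_+}{\sqrt{L(f)}},\qquad\kappa(\gamma)=1+\sup n\mathbf E\Delta^2,$$

where the last supremum is again over the conditional law of the labels. The margin inequality of Cortes, Mohri, and Suresh (2021), applied to the functions $(x,T)\mapsto f(x)-T$, gives

$$\mathbf P[\Delta>\epsilon]\le4e^{2H(\gamma/2)-n\epsilon^2/4}.$$

Hence $\kappa(\gamma)\le8H(\gamma/2)+11$.

**Theorem 3** *Let $0<\gamma<\gamma'\le1$. For every $\mathcal F$, $P$ and $n$,*

$$H(\gamma')\le C\,\kappa(\gamma)\,\ell(\kappa(\gamma))^2,$$

*where $C$ depends only on $\gamma$ and $\gamma'$.*

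**Proof.** Use the notation of Section 2, with $\epsilon=(\gamma+\gamma')/2$, $(1+\eta)\epsilon=\gamma'$, and $\lambda\le\delta^2$ satisfying (2). Write $\kappa=\kappa(\gamma)$ and take $m=\lceil16\kappa/(\epsilon-\gamma)^2\rceil$. If $m>n$, the trivial bound $H(\gamma')\le n\log(1+1/\gamma')$ suffices. Otherwise fix $Q\in\mathcal Q_m$, and let

$$a_j=\mathbf E\sup_{f\in\mathcal F}\sum_{i\le j}\sigma_if(X_i'),$$

where the $X_i'$ have law $Q$, the $\sigma_i$ are fair signs, and all are independent.

STEP 1. We have $a_m\le\epsilon m$.

PROOF: Let $w=(m/n)\,dQ/dP$. Give each retained point a fair sign and an independent threshold uniform on $[-1,2]$. Give every other point the label $(1,-1)$, on which no function makes a margin error. Then $nL(f)=m/2$ for all $f$.

Given its sign, a retained point $x$ is a margin error with probability $\frac12+\frac13\big(\gamma-\sigma(f(x)-\frac12)\big)$. Let $J$ be the number of retained points. Moving the expectation over the thresholds inside the supremum gives

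$$\sqrt{m\kappa/2}\ \ge\ \mathbf E\sup_fn\big(L(f)-L_n^\gamma(f)\big)\ \ge\ \frac{\mathbf Ea_J-\gamma m}3.$$

Since $|a_j-a_m|\le|j-m|$ and $\mathbf E|J-m|\le\sqrt m$, we obtain $a_m\le\gamma m+4\sqrt{m\kappa}\le\epsilon m$.

STEP 2. We have $\int W\,dQ^m\le\theta^m$.

PROOF: Let $Z_1,\dots,Z_m$ be independent with law $p$. Let $\sigma_i$ be the sign of $Z_i$, chosen by a fair coin when $Z_i=0$. Since $|Z_i|-|Z_i-v|\le\sigma_iv$,

$$W(x_1^m)=\mathbf E\sup_f\prod_i\frac{p(Z_i-\tilde f(x_i))}{p(Z_i)}\le e^{\lambda m}\,\mathbf E\exp\Big(\frac\lambda\delta\sup_f\sum_i\sigma_if(x_i)\Big).$$

Changing one pair $(x_i,\sigma_i)$ changes the last supremum by at most $2$. The bounded differences inequality (McDiarmid, 1989), in its exponential moment form, yields

$$\int W\,dQ^m\le\exp\Big(\lambda m+\frac{\lambda a_m}\delta+\frac{\lambda^2m}{2\delta^2}\Big)\le e^{\lambda(s+2)m}.$$

The theorem now follows from Lemma 1. □

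## 4 The logarithmic factors

One construction shows that the logarithms in all three theorems are necessary.

**Theorem 4** *For all integers $1\le m\le n$ there are a distribution and a binary-valued class such that*

$$H\ge\frac{m\ell(m)^2}{10},\qquad\sup_w\log\mathbf EN_1(\mathcal F,X^w,\epsilon)\le\frac{3m}{\epsilon^2}\quad(0<\epsilon\le1),$$

*and, with a universal constant $C$ and for all $\gamma>0$,*

$$\kappa_1\le Cm,\qquad\kappa(\gamma)\le Cm,\qquad\kappa_2\le Cm\ell(m).$$

For this class, $\kappa_1\ell(\kappa_1)^2$ and $\kappa_2\ell(\kappa_2)$ are both at most a constant times $H$. So both inequalities of Theorem 2 are attained up to constants. The same holds for Theorems 1 and 3 at fixed scales with $(1+\eta)\epsilon\le1/2$ and $\gamma'\le1/2$, respectively.

**Proof.** Let $P$ be uniform on the vertices of a graph with $M\ge n^2$ vertices. Let $\mathcal F$ consist of the indicators of its independent sets of size at most $n$. The sample induces a graph on $\{1,\dots,n\}$, in which we mark the indices retained in $X^w$. Every trace is an independent set of this graph. The converse holds when the $X_i$ are distinct, which has probability tending to one as $M\to\infty$.

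STEP 1. Let $\rho=1-e^{-1/m}$. Consider the model in which edges appear with probability $\rho$, marks appear with probability $P(w)$, and all are independent. The graphs can be chosen so that, as $M\to\infty$, the marked sample graph approaches this model in total variation, uniformly in $w$.

PROOF: Apply Hoeffding's inequality and a union bound over the $4^M$ pairs of vertex sets to a random graph with edge probability $\rho$. This gives a graph whose adjacency function $a$ satisfies

$$\big|\mathbf E\,\phi(X_1)\psi(X_2)(a(X_1,X_2)-\rho)\big|\le C/\sqrt M$$

for all indicators $\phi,\psi$. By bilinearity, the same holds for all $[0,1]$-valued $\phi,\psi$.

We now use the standard counting argument (Lovász and Szegedy, 2006). The probability of a given marked graph is the expectation of a product of vertex factors $w$ or $1-w$ and edge factors $a$ or $1-a$. Replace the edge factors by $\rho$ or $1-\rho$, one at a time. Conditioning on the other $n-2$ points shows that each replacement changes the expectation by at most $C/\sqrt M$. This proves the step.

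All functions of the marked graph used below are bounded in terms of $n$. We may therefore compute in the independent model, with an arbitrarily small additive error. There, a given set of size $j$ is independent with probability $\exp(-\binom j2/m)$.

STEP 2. For large $M$, $H\ge m\ell(m)^2/10$.

PROOF: Write $\ell=\ell(m)$ and $q=m\ell/(3n)$. Since $e^\ell\le3n/m$, we have $q\le\ell e^{-\ell}\le e^{-\ell/2}$. Apply Jensen's inequality with the law of a random subset containing each index independently with probability $q$. Its entropy is at least $nq\log(1/q)$, so

$$\log\sum_{I\subset\{1,\dots,n\}}e^{-\binom{|I|}2/m}\ge nq\log\frac1q-\frac{(nq)^2}{2m}\ge\frac{m\ell^2}6-\frac{m\ell^2}{18}=\frac{m\ell^2}9.$$

STEP 3. The upper bounds hold.

PROOF: Let $J$ be the number of marks. On $X^w$, the zero function covers all traces with fewer than $\epsilon J$ ones. Given $J=j$, the expected number of independent sets of at least $\epsilon j$ marked vertices is at most

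$$2^j\exp\Big(-\frac{\epsilon j(\epsilon j-1)}{2m}\Big)\le\exp\Big(2j-\frac{\epsilon^2j^2}{2m}\Big)\le e^{2m/\epsilon^2}.$$

This gives the bound on $\mathbf EN_1$.

Let $\alpha$ and $\alpha'$ be the independence numbers of the sample graph and of its marked part. For $j\ge Cm\ell(m)$,

$$\mathbf P[\alpha\ge j]\le\binom nj e^{-\binom j2/m}\le2^{-j},$$

so $\mathbf E\alpha\le Cm\ell(m)$. Summing over the subsets of the marked vertices gives $\mathbf E\big[e^{\binom{\alpha'}2/m}\mid J\big]\le2^J$. By Jensen's inequality, $\mathbf E[\alpha'^2\mid J]\le3mJ$.

Given any label distribution, mark the points on which the zero function errs, and put $t=\mathbf EJ$. Since $P(f)\le n/M\le1/n$, every $f\in\mathcal F$ satisfies

$$|nL(f)-t|\le1,\qquad J-\alpha'\le nL_n(f)\le J+\alpha.$$

Using $(x-y)/\sqrt x\le2(\sqrt x-\sqrt y)$ for $x\ge y$, we obtain

$$\sqrt n\,\Delta_1\le2\Big(1+|\sqrt J-\sqrt t|+\frac{\alpha'}{\sqrt J}\Big),\qquad\sqrt n\,\Delta_2\le2\Big(1+|\sqrt J-\sqrt t|+\sqrt\alpha\Big).$$

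As $\operatorname{var}(J)\le t$, we have $\mathbf E(\sqrt J-\sqrt t)^2\le1$, and the bounds on $\kappa_1$ and $\kappa_2$ follow. For threshold labels we still have $|nL(f)-t|\le1$ and $nL_n^\gamma(f)\ge J-\alpha'$. So the bound for $\Delta_1$ also holds for $\Delta$. □

**Remark.** In the worst case setting, Sauer's lemma requires only one logarithm for binary-valued classes. For real-valued classes, Rudelson and Vershynin (2006) obtain any exponent above one at the price of a constant change of scale. Theorem 4 shows that neither improvement is possible in Theorem 1. It also separates the two tails: the entropy can exceed $\kappa_1$ by a factor of order $\log^2n$, but it exceeds $\kappa_2$ by at most a factor of order $\log n$. □

**Remark.** Our converses concern uniform deviations. They have no analogue for the excess loss of the empirical minimizer, since in the example above all functions have the same loss up to $2n/M$. □
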